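\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sample sizes for medians of populations of persistence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The median of a population of persistence diagrams minimizes the expected $1$-Wasserstein distance to a member of the population. In practice it is computed from a sample, and counting parameters suggests that the sample must be larger than the number $K$ of points in a diagram. We show that far fewer diagrams suffice, for every population of finite cost. For fixed $\eps>0$, every median of $\exp(O(\sqrt{\log K}\log\log K))=K^{o(1)}$ independent diagrams has, with probability $1-\eps$, population cost within a factor $1+\eps$ of the optimum. If the medians of small subsamples are averaged as measures, then $O(\log\log K)$ diagrams achieve this factor in expectation. Under the bottleneck distance, by contrast, every estimator needs a number of diagrams proportional to $K$.
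\end{abstract}

\section{Introduction}

Topological data analysis often replaces each object in a study by its persistence diagram, and then asks for the center of the resulting population. Turner \cite{turner} proposed the median for this purpose. It is the diagram $Y$ that minimizes the cost $F(Y)=\E\,d_1(X,Y)$, where $X$ is a random member of the population and $d_1$ is the $1$-Wasserstein distance. She characterized the medians of finite populations and showed that they resist outliers and have few points.

We rarely see the whole population, so we need to know how many diagrams must be sampled to find its median. The difficulty is that each observation is large. A study may contain a few dozen diagrams with many thousands of points each. If the diagrams have $K$ points, then the sample median fits on the order of $K$ coordinates to the data, and it might well describe the sample and not the population.

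Turner showed that the median is discontinuous and is not even generically unique. We therefore judge an estimate by its cost, and ask for $F(Y)\le(1+\eps)F^*$, where $F^*=\inf F$. This measures the error against the spread of the population, which can be far smaller than the total persistence of its members. A single sampled diagram has expected cost at most $2F^*$ in any metric space. The question is how many diagrams it takes to bring the factor close to $1$.

In section 2 we describe $d_1$ through Lipschitz functions and show how to glue such functions at a scale that varies over the plane.

In section 3 we prove that the sample median, with no regularization and with ties broken arbitrarily, achieves the factor $1+\eps$ once the sample size $N$ satisfies
\[N\ge \exp\big(C_\eps\sqrt{\log K}\,\log\log K\big)\]
(Theorem \ref{thm:median}). This grows more slowly than every power of $K$. The proof approximates $d_1$ by about $\sqrt{\log K}$ steps of an optimization method, and shows that each step increases the ability to fit noise by at most a power of $\log K$.

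In section 4 we average the medians of small subsamples, regarded as measures. The result is a diagram with fractional multiplicities, and it achieves the factor $1+\eps$ once
\[N\ge C_\eps\log\log K\]
(Theorem \ref{thm:average}). In section 5 we show that these results depend on the choice of $d_1$. For the bottleneck distance no estimator achieves a factor below $1.8$ from $K/10$ diagrams.

\subsection{Related work}

Fr\'echet means of diagrams and their laws of large numbers are studied in \cite{tmmh,dl}, and averages of diagrams as measures in \cite{dl,cm}. Robust barycenters of diagrams are computed in \cite{sisouk}. For Wasserstein medians of probability measures, robustness and qualitative stability are proved in \cite{cce}. Earlier bounds that give a factor $1+\eps$ for arbitrary populations, such as the coresets for Wasserstein barycenters in \cite{braverman}, count parameters and grow at least linearly with the number of points. We know of no earlier bound for the sample median that is sublinear in $K$. One cannot simply pass to $L^1$, where medians are taken coordinatewise, because planar transport needs logarithmic distortion to embed there \cite{go}.

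Our proofs borrow several ideas. Repairing a function on a small set is a form of Lipschitz truncation \cite{af}. Preconditioned first order methods for transport appear in \cite{sherman}, and Rademacher averages are bounded one layer at a time in the theory of neural networks \cite{bm}. We rely on the localization theorem for electrical flows of Schild, Rao and Srivastava \cite{srs}. Averaging over subsamples is Breiman's bagging \cite{breiman}, and its stability is used as in \cite{eep}. The three main results that we quote are stated in the appendix.

\section{Geometry of the space of persistence diagrams}

Throughout, $C$ denotes an absolute constant and $C_\eta$ a constant depending only on $\eta$. Both may change from line to line. The parameter $\eta$ is always the reciprocal of a sufficiently large integer, and $K\ge16$.

\subsection{Diagrams and their medians}

A diagram is a finite multiset of points above the diagonal $\Delta$ of $\R^2$. We omit points of infinite persistence, whose medians are found separately by sorting \cite{turner}. The distance $d_1(X,Y)$ is the least total $\ell^1$ length of a matching between $X$ and $Y$ in which any point may be matched to $\Delta$. Let $\D_K$ be the set of diagrams with at most $K$ points.

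A \emph{population} is the law of a random diagram $X\in\D_K$ with $\E\,d_1(X,\emptyset)<\infty$. Its cost function is $F(Y)=\E\,d_1(X,Y)$, and $F^*$ is the infimum of $F$ over all diagrams. A \emph{median} of $X_1,\dots,X_N$ is a diagram that minimizes $F_N(Y)=\frac1N\sum_i d_1(X_i,Y)$. As in \cite{turner}, we only take medians of an odd number of diagrams.

\begin{lemma}\label{lem:basic}
Let $m$ be a median of $X_1,\dots,X_N\in\D_K$ and let $Z$ be any diagram. Then $m\in\D_{2K}$ and $d_1(m,Z)\le2F_N(Z)$. If at least three quarters of the $X_i$ are within distance $t$ of $Z$, then $d_1(m,Z)\le3t$.
\end{lemma}

\begin{proof}
The first claim is proved in \cite[section 4.2]{turner}. Put $D=d_1(m,Z)$. Then $D\le F_N(m)+F_N(Z)\le2F_N(Z)$. If a fraction $\alpha\ge3/4$ of the diagrams lie within $t$ of $Z$, then $0\ge F_N(m)-F_N(Z)\ge\alpha(D-2t)-(1-\alpha)D$, which gives $D\le3t$.
\end{proof}

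\subsection{The metric $d_1$ as a norm}

Give the point with birth $b$ and death $d$ the coordinates $(b+d,d-b)$. The $\ell^1$ norm becomes the maximum norm, written $|\cdot|$, and $\Delta$ becomes the horizontal axis. Lengths and Lipschitz constants in the plane refer to this norm. For a finitely supported signed measure $\mu$ of total mass zero, put
\[\langle\mu,f\rangle=\int f\,d\mu,\qquad \|\mu\|=\max\{\langle\mu,f\rangle:\Lip f\le1\}.\]
Regard a diagram $X$ as a counting measure, let $X'$ be its mirror image in $\Delta$, and put $X^\sharp=\frac12(X-X')$. Kantorovich duality for diagrams \cite{be,dl} says that $d_1(X,Y)$ is the maximum of $\langle X-Y,f\rangle$ over the $1$-Lipschitz functions on the upper half plane that vanish on $\Delta$. These are the restrictions of the $1$-Lipschitz functions that are odd under the reflection. Hence
\begin{equation}\label{eq:norm}
d_1(X,Y)=\|X^\sharp-Y^\sharp\|.
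\end{equation}
The same formula gives the usual extension of $d_1$ to diagrams with fractional multiplicities.

By duality we can write $\mu=\sum_l c_l(\delta_{y_l}-\delta_{x_l})$, where $c_l>0$, the $x_l,y_l$ are atoms of $\mu$, and $\sum_lc_l|y_l-x_l|=\|\mu\|$. Fix such an expression. Let $\tau_\mu$ be $c_l$ times length on the segment from $x_l$ to $y_l$, summed over $l$. It has total mass $\|\mu\|$. Writing $\partial f$ for the derivative along the oriented segments, and integrating over each separately, we have $\langle\mu,f\rangle=\int\partial f\,d\tau_\mu$.

\begin{lemma}\label{lem:small}
For every Lipschitz $h$ and every $r>0$,
\[|\langle\mu,h\rangle|\le r\|\mu\|_{\TV}+(\Lip h)\,\tau_\mu\{|h|>r\}.\]
\end{lemma}

\begin{proof}
Let $h_1$ be $h$ truncated to $[-r,r]$. Then $|\langle\mu,h_1\rangle|\le r\|\mu\|_{\TV}$. The derivative of $h-h_1$ along a segment is bounded by $\Lip h$, and it vanishes almost everywhere on $\{|h|\le r\}$.
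\end{proof}

\subsection{Gluing at a varying scale}\label{sec:glue}

Fix $r_0>0$ and put $r_j=2^jr_0$. A \emph{cell} $Q$ of level $j\ge0$ has a radius $r_Q=r_j$ and a center $c_Q\in r_j\Z^2$. We write $\lambda Q=\{x:|x-c_Q|\le\lambda r_Q\}$. The tent functions $\chi_Q(x)=\prod_{l=1}^2(1-|x_l-c_{Q,l}|/r_Q)_+$ of any one level sum to $1$.

Suppose that some cells of levels less than $k$ have been declared \emph{forbidden}. Define
\[\rho(x)=\max\Big\{r_0,\ \sup_{Q\text{ forbidden}}\big(3r_Q-|x-c_Q|\big)\Big\},\qquad
\omega_Q(x)=\chi_Q(x)\Big(1-\Big|\log_2\frac{\rho(x)}{r_Q}\Big|\Big)_+.\]
The following properties are immediate from the definitions.
\begin{itemize}
\item[(i)] The function $\rho$ is $1$-Lipschitz, and $\rho(x)=r_0$ unless $x\in3Q$ for a forbidden $Q$.
\item[(ii)] If $x\in1Q$ and $r_Q>\rho(x)/2$, then $Q$ is not forbidden.
\item[(iii)] If $\omega_Q(x)>0$, then $x\in1Q$ and $\rho(x)/2<r_Q<2\rho(x)$. In particular $Q$ is not forbidden and has level at most $k+1$.
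\item[(iv)] The $\omega_Q$ sum to $1$, at most $8$ are nonzero at any point, and $\Lip\omega_Q\le5/r_Q$.
\end{itemize}

\begin{lemma}\label{lem:glue}
Let $\Phi$ be a function. For each $Q$ with $\omega_Q\not\equiv0$, let $f_Q$ be $L$-Lipschitz with $|f_Q-\Phi|\le\beta r_Q$ on $1Q$. Then $f=\sum_Q\omega_Qf_Q$ satisfies $|f-\Phi|\le2\beta\rho$, and almost everywhere along any segment
\[\Big|\partial f-\sum_Q\omega_Q\,\partial f_Q\Big|\le40\beta.\]
In particular $\Lip f\le L+40\beta$.
\end{lemma}

\begin{proof}
The first bound follows from (iii). Since $\sum_Q\partial\omega_Q=0$, the difference in the second is $\sum_Q(f_Q-\Phi)\partial\omega_Q$. Almost everywhere this has at most $8$ nonzero terms, each of size at most $5\beta$.
\end{proof}

\section{The median of a sample of persistence diagrams}

The sample median can overfit only if a diagram can be close to an arbitrary half of a sample and far from the other half. The next proposition rules this out. Let $\mathcal A_K$ be the set of signed measures $\mu$ of total mass zero, with atoms of mass in $\frac12\Z$, such that $\|\mu\|\le1$ and $\|\mu\|_{\TV}\le K$.

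\begin{proposition}\label{prop:rad}
Let $\mu_1,\dots,\mu_N\in\mathcal A_K$ and let $a$ be uniform on $\{-1,1\}^N$. Then
\[\E_a\sup_{\nu\in\mathcal A_K}\frac1N\sum_{i=1}^Na_i\|\mu_i+\nu\|\le C\eta+\frac{\exp(C_\eta\sqrt{\log K}\log\log K)}{\sqrt N}.\]
\end{proposition}

The proof takes up the next three subsections. For each $a$ choose $\nu_a$ that attains the supremum up to $\eta$, and put $d_{ai}=\|\mu_i+\nu_a\|\le2$. We must bound $\E\,a_id_{ai}$, where $a$ and $i$ are independent and uniform.

\subsection{Reduction to a bounded square}

Let $W_0=K^2/\eta$. Choose $W$ uniformly in $[W_0,2W_0]$ and then $\zeta$ uniformly in $[0,2W]$. Fold the plane onto $[0,W]^2$ by applying $u\mapsto\dist(u+\zeta,2W\Z)$ to each coordinate. Folding increases neither $\|\cdot\|$ nor $\|\cdot\|_{\TV}$.

The images of two numbers $u,v$ are at distance
\[\min\{\dist(u-v,2W\Z),\ \dist(u+v+2\zeta,2W\Z)\}.\]
The second term is at most $4$ with probability at most $4/W_0$. For an integer $l\ge1$, the condition $\big||u-v|-2Wl\big|\le4$ confines $W$ to an interval of length $4/l$. The values of $l$ for which it can hold are within a factor $3$ of each other, so it holds for some $l$ with probability at most $C/W_0$. Outside these events, the distance between the images either equals $|u-v|$ or exceeds $4$.

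The measure $\mu_i+\nu_a$ has at most $4K$ atoms. So with probability at least $1-C\eta$, any two of its atoms whose images are within distance $4$ keep their distance. The folded measure has an optimal plan with masses in $\frac12\Z$. This plan costs at most $2$, so it moves nothing further than $4$, and it lifts to a plan of the same cost. Thus $d_{ai}$ is unchanged with probability at least $1-C\eta$.

We fix a fold that changes $\E\,a_id_{ai}$ by at most $C\eta$. From now on all the measures are supported in a square $S$ of side at most $2W_0$.

\subsection{A smooth model for the distance}

Take $r_0=1/K$ and let $k$ be least with $r_k\ge2W_0$, so that $k\le C\log(K/\eta)$. Let $\mathcal Q$ be the set of cells of level at most $k+1$ for which $1Q$ meets $S$. Give each cell $Q\in\mathcal Q$ of level at most $k$ a \emph{parent} $Q'$, a cell of the next level whose center is nearest to $c_Q$. Then $1Q\subseteq1Q'$. We count a cell among its own ancestors.

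Write $\tau_i=\tau_{\mu_i}$ and $\tau_a=\tau_{\nu_a}$. Let $\sigma$ be the sum of $\E_i\tau_i$, $\E_a\tau_a$ and the uniform probability measure on $S$. Define weights
\[w_Q=\sigma(5Q)>0,\qquad\text{so that}\qquad\sum_{Q\in\mathcal Q}w_Q\le Ck.\]
They depend on neither $a$ nor $i$.

Let $\mu$ be any one of the $\mu_i$ or $\nu_a$. Call $Q\in\mathcal Q$ \emph{forbidden for $\mu$} if $\tau_\mu(1Q)>w_Q/\eta$. Cells of levels $k$ and $k+1$ have $w_Q\ge1$ and are never forbidden. Section \ref{sec:glue} gives functions $\rho_\mu$ and $\omega_{\mu,Q}$, and we abbreviate the former to $\rho_i$ or $\rho_a$.

Going through the forbidden cells in order of decreasing level, select each one whose square $1Q$ misses those already selected. The sets $5Q$ of the selected cells cover $\{\rho_\mu>r_0\}$. Hence $\sigma\{\rho_\mu>r_0\}\le\eta\sum_{\text{selected}}\tau_\mu(1Q)\le\eta$. Since $a$ and $i$ are independent,
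\begin{equation}\label{eq:overlap}
e_{ai}:=\tau_i\{\rho_a>r_0\}+\tau_a\{\rho_i>r_0\}\qquad\text{satisfies}\qquad\E\,e_{ai}\le2\eta.
\end{equation}

We now summarize a function near each cell by boundedly many numbers. Let $\Gamma=(\eta\Z^2\cap[-6,6]^2)\setminus\{0\}$ and put
\[D_Qf=\Big(\frac{f(c_Q+r_Qz)-f(c_Q)}{r_Q}\Big)_{z\in\Gamma}\in\R^\Gamma.\]
The set $\mathcal L=\{D_Qf:\Lip f\le1\}$ is the same for all $Q$. It is compact and convex and has $0$ in its interior. For $q\in\mathcal L$ define
\[u_{\mu,Q}(q)=\max\Big\{\int\omega_{\mu,Q}\,\partial f\,d\tau_\mu:\ \Lip f\le1,\ D_Qf=q\Big\}.\]
The maximum exists by the Arzel\`a--Ascoli theorem. This function is concave, and its absolute value is at most $t_Q=\int\omega_{\mu,Q}\,d\tau_\mu$. We have $\sum_Qt_Q\le1$, and $t_Q\le w_Q/\eta$ by (iii).

The concave functions $\mathcal L\to[-1,1]$ are uniformly Lipschitz on $\mathcal L'=(1-\eta)\mathcal L$. So their restrictions to $\mathcal L'$ contain a finite $\eta$-net for the uniform norm. Let $\mathcal U$ consist of the members of this net multiplied by the numbers in $\frac\eta k\Z\cap[0,1/\eta]$. Then $\mathcal U$ has at most $C_\eta k$ members, and we can choose $\hat u_{\mu,Q}\in\mathcal U$ so that
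\begin{equation}\label{eq:net}
\sum_{Q\in\mathcal Q}\sup_{\mathcal L'}|w_Q\hat u_{\mu,Q}-u_{\mu,Q}|\le\sum_{Q\in\mathcal Q}\Big(\eta t_Q+\frac{\eta w_Q}k\Big)\le C\eta.
\end{equation}
Let $H(p)=\sqrt{1+\|p\|_2^2}-1$ and $\Theta=3/(\eta(\sqrt{1+\eta^2}-1))$. For $p\in\R^\Gamma$ put
\[g_{\mu,Q}(p)=\max_{q\in\mathcal L'}\big(\hat u_{\mu,Q}(q)-\Theta H(p-q)\big).\]
The function $-g_{\mu,Q}$ is the infimal convolution of a convex function with $\Theta H$. Hence $g_{\mu,Q}$ is concave, and both it and its gradient are $\Theta$-Lipschitz for the Euclidean norm. Also $|g_{\mu,Q}(0)|\le1/\eta$, and all the $g_{\mu,Q}$ come from one list of at most $C_\eta k$ functions.

Let $\mathcal H$ be the space of families $\mathbf p=(p_Q)_{Q\in\mathcal Q}$ of vectors in $\R^\Gamma$, with $\|\mathbf p\|_{\mathcal H}^2=\sum_Qw_Q\|p_Q\|_2^2$. Let $\mathcal G$ be the subspace of families $(D_Q\varphi)_Q$, where $\varphi$ is an arbitrary function. Our model for $d_{ai}$ is the maximum over $\mathcal G$ of
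\[G_{ai}(\mathbf p)=\sum_{Q\in\mathcal Q}w_Q\big(g_{\mu_i,Q}(p_Q)+g_{\nu_a,Q}(p_Q)\big).\]

\begin{lemma}\label{lem:model}
Some $\mathbf p\in\mathcal G$ with $\|\mathbf p\|_{\mathcal H}^2\le C|\Gamma|k$ has $G_{ai}(\mathbf p)\ge d_{ai}-C\eta$. Every $\mathbf p\in\mathcal G$ has $G_{ai}(\mathbf p)\le d_{ai}+C\eta+3e_{ai}$.
\end{lemma}

\begin{proof}
For the first claim, let $f$ be $1$-Lipschitz with $\langle\mu_i+\nu_a,f\rangle=d_{ai}$. Take $p_Q=(1-\eta)D_Qf$, use $q=p_Q$ in the definition of $g_{\mu,Q}$, and apply \eqref{eq:net}.

For the second claim let $p_Q=D_Q\varphi$. We will turn $\varphi$ into a function that is almost $1$-Lipschitz. Let $\mu$ be either of $\mu_i,\nu_a$. Let $q_Q$ attain the maximum defining $g_{\mu,Q}(p_Q)$, and let $f_Q$ attain the maximum defining $u_{\mu,Q}(q_Q)$, with $f_Q(c_Q)=\varphi(c_Q)$. Call $Q$ \emph{violated} if $\|p_Q-q_Q\|_2>\eta$. By \eqref{eq:net} and the choice of $\Theta$,
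\begin{equation}\label{eq:pen}
\sum_Qw_Qg_{\mu,Q}(p_Q)\le C\eta+\sum_Q\int\omega_{\mu,Q}\,\partial f_Q\,d\tau_\mu-\frac3\eta\sum_{Q\text{ violated}}w_Q.
\end{equation}
Call $Q\in\mathcal Q$ \emph{good} if it has no violated ancestor. If $Q$ is not good and $\omega_{\mu,Q}(x)>0$, then $x\in1A$ for a violated cell $A$, and $A$ is not forbidden by (ii) and (iii). Therefore
\begin{equation}\label{eq:bad}
\sum_{Q\text{ not good}}\int\omega_{\mu,Q}\,d\tau_\mu\le\frac1\eta\sum_{A\text{ violated}}w_A.
\end{equation}

Next we show that the functions $f_Q$ of the good cells are compatible. If $Q$ is not violated, then $|f_Q-\varphi|\le\eta r_Q$ on the grid $\eta r_Q\Z^2\cap6Q$. If neither $Q$ nor its parent $Q'$ is violated, then comparing at the nearest point of the parent's grid gives $|f_Q-f_{Q'}|\le3\eta r_{Q'}$ on $1Q$. Summing a geometric series, $|f_Q-f_A|\le6\eta r_A$ on $1Q$ for every ancestor $A$ of a good cell $Q$.

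Take two good cells $Q,\tilde Q$. Each may be good for either of the two measures, and carries the functions belonging to that measure. Let $z\in1Q$ and $\tilde z\in1\tilde Q$. Then $|z-\tilde z|\le5r_{k+1}$, so there is a least $j\le k+1$ with $r_j\ge\max\{r_Q,r_{\tilde Q},|z-\tilde z|/5\}$. Let $A,\tilde A$ be the ancestors of level $j$. A point of $\eta r_j\Z^2$ nearest to $\tilde z$ lies in both $6A$ and $6\tilde A$, so $|f_A(\tilde z)-f_{\tilde A}(\tilde z)|\le3\eta r_j$. Thus
\[|f_Q(z)-f_{\tilde Q}(\tilde z)|\le|z-\tilde z|+15\eta r_j\le(1+6\eta)|z-\tilde z|+15\eta(r_Q+r_{\tilde Q}).\]
Taking the infimum over the good cells $Q$ of both measures and over $z\in1Q$, define
\[\Phi(x)=\inf\big\{f_Q(z)+15\eta r_Q+(1+6\eta)|x-z|\big\},\]
with $\Phi=0$ if there are no good cells. Then $\Lip\Phi\le1+6\eta$, and $|f_Q-\Phi|\le15\eta r_Q$ on $1Q$ for every good $Q$.

For each of the two measures $\mu$, apply Lemma \ref{lem:glue} with the weights $\omega_{\mu,Q}$, using $f_Q$ on the good cells and $\Phi$ on all other cells. This gives $\Phi_\mu$ with $\Lip\Phi_\mu\le1+C\eta$ and $|\Phi_\mu-\Phi|\le30\eta\rho_\mu$. Replacing $\partial f_Q$ by $\partial\Phi$ changes an integrand in \eqref{eq:pen} by at most $3\omega_{\mu,Q}$. By \eqref{eq:bad}, the last term of \eqref{eq:pen} pays for doing so on all cells that are not good. Hence
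\begin{equation}\label{eq:half}
\sum_Qw_Qg_{\mu,Q}(p_Q)\le\langle\mu,\Phi_\mu\rangle+C\eta.
\end{equation}

It remains to combine the two functions, which we write as $\Phi_i$ and $\Phi_a$. Put $\theta=\rho_i/(\rho_i+\rho_a)$ and $\Psi=\theta\Phi_i+(1-\theta)\Phi_a$. We have $|\partial\theta|\le1/(\rho_i+\rho_a)$ and $|\Phi_i-\Phi_a|\le30\eta(\rho_i+\rho_a)$, so
\[\Lip\Psi\le1+C\eta,\qquad|\Psi-\Phi_i|\le30\eta\rho_a,\qquad|\Psi-\Phi_a|\le30\eta\rho_i.\]
Lemma \ref{lem:small} with $r=30\eta r_0=30\eta/K$ now gives
\[\langle\mu_i,\Phi_i\rangle+\langle\nu_a,\Phi_a\rangle\le\langle\mu_i+\nu_a,\Psi\rangle+60\eta+3e_{ai}\le d_{ai}+C\eta+3e_{ai}.\]
Together with \eqref{eq:half}, this proves the claim.
\end{proof}

\subsection{Solving the model in few steps}

\begin{proof}[Proof of Proposition \ref{prop:rad}]
Let $\kappa=\eta/(|\Gamma|k)$ and $\tilde G_{ai}(\mathbf p)=G_{ai}(\mathbf p)-\kappa\|\mathbf p\|_{\mathcal H}^2$. By Lemma \ref{lem:model}, its maximum over $\mathcal G$ is at least $d_{ai}-C\eta$. By \eqref{eq:net} we have $G_{ai}\le C$ and $G_{ai}(0)\ge-C$, so the maximizer has squared norm at most $C/\kappa=C_\eta k$. The gradient in $\mathcal H$ is
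\begin{equation}\label{eq:grad}
(\nabla\tilde G_{ai}(\mathbf p))_Q=\nabla g_{\mu_i,Q}(p_Q)+\nabla g_{\nu_a,Q}(p_Q)-2\kappa p_Q,
\end{equation}
and it is Lipschitz with constant $L=2\Theta+2$, which does not depend on $k$.

Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\mathcal G$. Run the accelerated gradient method of Theorem \ref{thm:nesterov} in $\mathcal G$, starting from $\mathbf p_{ai}^0=\mathbf p_{ai}^{-1}=0$:
\begin{equation}\label{eq:iter}
\mathbf q^t_{ai}=\mathbf p^t_{ai}+\beta_t(\mathbf p^t_{ai}-\mathbf p^{t-1}_{ai}),\qquad
\mathbf p^{t+1}_{ai}=\mathbf q^t_{ai}+L^{-1}\Pi\,\nabla\tilde G_{ai}(\mathbf q^t_{ai}).
\end{equation}
After $T\le C_\eta\sqrt k$ steps it is within $\eta$ of the maximum, for all $a$ and $i$. Put $v_{ai}=G_{ai}(\mathbf p^T_{ai})$. Lemma \ref{lem:model} and \eqref{eq:overlap} give
\begin{equation}\label{eq:close}
\E|v_{ai}-d_{ai}|\le C\eta.
\end{equation}

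We now measure how well the iterates can fit random signs. For a real array $h=(h_{ai})$, and for an array $\mathbf p=(\mathbf p_{ai})$ with entries in $\mathcal H$, define the seminorms
\[\gamma(h)=\E_\xi\max_a\Big|\frac1N\sum_i\xi_ih_{ai}\Big|,\qquad
\bar\gamma(\mathbf p)=\Big(\sum_{Q\in\mathcal Q}\sum_{z\in\Gamma}w_Q\,\gamma(p_{Q,z})^2\Big)^{1/2},\]
where $\xi$ is uniform on $\{-1,1\}^N$. Taking $a=\xi$ in the maximum shows that $\E\,a_ih_{ai}\le\gamma(h)$.

Let $\phi_i:\R^\Gamma\to\R$ be $\Theta$-Lipschitz. Subtract the constants $\phi_i(0)$, adjoin a zero row to the array, and apply Theorem \ref{thm:maurer} to each of the two signs. This gives
\begin{equation}\label{eq:contract}
\gamma\big(\phi_i(p_{Q})\big)\le3\Theta\sum_{z\in\Gamma}\gamma(p_{Q,z})+\frac{\max_i|\phi_i(0)|}{\sqrt N}.
\end{equation}
If instead the function depends on $a$ and comes from a list of length $J$, we bound the maximum by a sum over the list and lose a factor $J$. Applying these two bounds to each coordinate of \eqref{eq:grad}, and to the terms of $G_{ai}$, we find that for every array $\mathbf p$,
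\begin{equation}\label{eq:layer}
\bar\gamma(\nabla\tilde G(\mathbf p))\le C_\eta k\big(\bar\gamma(\mathbf p)+\sqrt{k/N}\big),\qquad
\gamma(G(\mathbf p))\le C_\eta k^{3/2}\big(\bar\gamma(\mathbf p)+\sqrt{k/N}\big).
\end{equation}

To treat $\Pi$, form the graph that has, for each $(Q,z)$, an edge from $c_Q$ to $c_Q+r_Qz$ of conductance $w_Q/r_Q^2$. It has at most $C4^k/\eta^2$ vertices. In the orthonormal coordinates $\sqrt{w_Q}\,p_{Q,z}$, the operator $\Pi$ is the projection in Theorem \ref{thm:srs}. So the matrix of absolute values of its entries has norm at most $C_\eta k^2$. The entries do not depend on $a$ or $i$, and $\gamma$ is a seminorm. Therefore
\begin{equation}\label{eq:proj}
\bar\gamma(\Pi\mathbf p)\le C_\eta k^2\,\bar\gamma(\mathbf p).
\end{equation}

By \eqref{eq:layer} and \eqref{eq:proj}, each step of \eqref{eq:iter} multiplies $\bar\gamma(\mathbf p^t)+\bar\gamma(\mathbf p^{t-1})+\sqrt{k/N}$ by at most $C_\eta k^3$. Hence $\gamma(v)\le(C_\eta k)^{3T+2}/\sqrt N$. By \eqref{eq:close}, $\E\,a_id_{ai}\le C\eta+\gamma(v)$. Since $T\le C_\eta\sqrt k$ and $k\le C\log(K/\eta)$, the proposition follows.
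\end{proof}

\subsection{The cost of the sample median}

\begin{theorem}\label{thm:median}
For each $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property. Let $X_1,\dots,X_N$ be drawn independently from any population in $\D_K$, where $N$ is odd and
\[N\ge\exp\big(C_\eps\sqrt{\log K}\,\log\log K\big).\]
Then with probability at least $1-\eps$, every median $m$ of $X_1,\dots,X_N$ satisfies $F(m)\le(1+\eps)F^*$.
\end{theorem}

\begin{proof}
The triangle inequality gives $\E F(X)\le2F^*$, so some $Z\in\D_K$ has $F(Z)\le2F^*$. If $F^*=0$ the population is a single diagram, so assume $F^*>0$. Put
\[\mathcal Y=\{Y\in\D_{2K}:d_1(Y,Z)\le30F^*\}.\]
Each $X_i$ is further than $10F^*$ from $Z$ with probability at most $1/5$. By Hoeffding's inequality and Lemma \ref{lem:basic}, all sample medians lie in $\mathcal Y$ with probability at least $1-e^{-N/200}$.

Let $\ell_Y(X)=d_1(X,Y)-d_1(X,Z)$, so that $|\ell_Y|\le d_1(Y,Z)$. Define
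\[U=\sup_{Y\in\mathcal Y}\Big(\E\,\ell_Y(X)-\frac1N\sum_i\ell_Y(X_i)\Big),\]
which is nonnegative because $Z\in\mathcal Y$. By symmetrization, $\E U\le2\,\E\sup_{Y\in\mathcal Y}\frac1N\sum_ia_i\ell_Y(X_i)$.

Fix $\delta\le1/30$ and let $R=F^*/\delta$. In the last expression, replace by $Z$ every $X_i$ that is further than $R$ from $Z$. Each $X_i$ is replaced with probability at most $2\delta$, so the expectation changes by at most $C\delta F^*$. The terms $a_id_1(X_i,Z)$ have mean zero and do not involve $Y$. By \eqref{eq:norm},
\[d_1(X_i,Y)=\|(X_i^\sharp-Z^\sharp)+(Z^\sharp-Y^\sharp)\|,\]
and after the plane is scaled by $1/R$ both summands lie in $\mathcal A_{3K}$. Proposition \ref{prop:rad} with $\eta\le\delta^2$ therefore gives $\E U\le C\delta F^*+C\delta^2R\le C\delta F^*$, provided that $N\ge\exp(C_\delta\sqrt{\log K}\log\log K)$.

Fix $Y^*$ with $F(Y^*)\le(1+\delta)F^*$. Then $|\ell_{Y^*}|\le4F^*$, so $V=|\frac1N\sum_i\ell_{Y^*}(X_i)-\E\,\ell_{Y^*}(X)|$ has $\E V\le4F^*/\sqrt N$. A sample median $m\in\mathcal Y$ has $F_N(m)\le F_N(Y^*)$, and hence
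\[F(m)\le F(Y^*)+U+V.\]
Take $\delta$ to be a small multiple of $\eps^2$ and apply Markov's inequality to $U+V$.
\end{proof}

\section{Averaging the medians of subsamples}

Fix an odd number $s$ and a measurable rule for choosing a median. Given $X_1,\dots,X_N$, let $I=(I_1,\dots,I_s)$ be uniform on $\{1,\dots,N\}^s$, and let $m_I$ be the chosen median of $X_{I_1},\dots,X_{I_s}$. The \emph{averaged median} is the measure
\[\bar m=\E_I\,m_I.\]
It is a diagram with fractional multiplicities and has total mass at most $2K$.

To analyze it we would like an average of independent Lipschitz functions to be close to its expectation in the Lipschitz norm. This is false, since there may be some place where all the sampled slopes agree by chance. It becomes true after a correction that rarely has much effect at any given point.

\subsection{Correcting a sample of Lipschitz functions}

\begin{lemma}\label{lem:balance}
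Let $r_0>0$ and $k\ge1$. Let $\varphi$ be a random $1$-Lipschitz function on the plane, drawn from a finite set, with $|\varphi|\le\eta r_k/4$. Let $\varphi_1,\dots,\varphi_s$ be independent copies, where $s\ge\exp(C\eta^{-2})+8\eta^{-2}\log k$. Then there are functions $\varphi_1',\dots,\varphi_s'$, depending on the whole sample, such that
\[\Lip\varphi_l'\le1+40\eta,\qquad\Lip\Big(\frac1s\sum_l\varphi_l'-\E\varphi\Big)\le41\eta,\]
and, for every $l$ and every point $x$,
\[\Pr\big(|\varphi_l'(x)-\varphi_l(x)|>2\eta r_0\ \big|\ \varphi_l\big)\le\eta.\]
\end{lemma}

\begin{proof}
For each cell $Q$, divide the possible functions into classes so that, within a class, the functions $\varphi-\varphi(c_Q)$ differ by at most $\eta r_Q$ on $1Q$. By the entropy bound for Lipschitz functions on a square \cite{kt}, $J=\exp(C\eta^{-2})$ classes suffice. At levels $k$ and above we use a single class, as the bound on $|\varphi|$ allows.

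Let $\pi_c$ be the probability of class $c$ and $\hat\pi_c$ its frequency in the sample. Forbid $Q$ if $\sum_c|\hat\pi_c-\pi_c|>\eta$. This sum has expectation at most $\sqrt{J/s}$, and it changes by at most $2/s$ when one function is changed. So its conditional expectation given $\varphi_l$ is at most $\eta/2$. By McDiarmid's inequality, the conditional probability that $Q$ is forbidden is at most $e^{-s\eta^2/8}$. Only levels below $k$ contain forbidden cells, and $x$ lies in $3Q$ for at most $49$ cells of each level. Hence
\begin{equation}\label{eq:rare}
\Pr(\rho(x)>r_0\mid\varphi_l)\le49k\,e^{-s\eta^2/8}\le\eta.
\end{equation}

If $\varphi_l$ lies in class $c$ for $Q$, put $f_{Q,l}=\varphi_l(c_Q)+\E[\varphi-\varphi(c_Q)\mid\varphi\in c]$. This is $1$-Lipschitz and is within $\eta r_Q$ of $\varphi_l$ on $1Q$. Define $\varphi_l'=\sum_Q\omega_Qf_{Q,l}$. Lemma \ref{lem:glue} and \eqref{eq:rare} give the first and last claims.

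Up to an additive constant,
\[\frac1s\sum_lf_{Q,l}-\E\varphi=\sum_c(\hat\pi_c-\pi_c)\,\E[\varphi\mid\varphi\in c].\]
So the left side is $\eta$-Lipschitz whenever $Q$ is not forbidden. On $1Q$ it is within $\eta r_Q$ of $\frac1s\sum_l\varphi_l-\E\varphi$. Applying Lemma \ref{lem:glue} to these functions gives the remaining claim.
\end{proof}

\subsection{The cost of the averaged median}

We first compare $\bar m$ with the median of the whole sample.

\begin{proposition}\label{prop:emp}
If $X_1,\dots,X_N\in\D_K$ and $s\ge\exp(C\eta^{-2})+C\eta^{-2}\log\log K$, then $F_N(\bar m)\le(1+C\eta)\min F_N$, where the minimum is over diagrams.
\end{proposition}

\begin{proof}
Let $Z$ be a median of $X_1,\dots,X_N$. Put $v=F_N(Z)$, which we may assume is positive, and $R=v/\eta$. Write $F_I$ for the cost function of the subsample. All expectations are over $I$.

By Lemma \ref{lem:basic}, $\E\,d_1(m_I,Z)\le2v$. Also, $d_1(m_I,Z)>3t$ implies that more than a quarter of the draws are further than $t$ from $Z$. Counting pairs of such draws shows that this has probability at most $32(v/t)^2$. Let $m_I'=m_I$ if $d_1(m_I,Z)\le R$ and $m_I'=Z$ otherwise, and put $y=\E m_I'$. Integrating the tail bound gives $d_1(\bar m,y)\le C\eta v$. It is therefore enough to bound $F_N(y)$. Note that $F_N(y)\le3v$ and $F_I(m_I')\le F_I(Z)$.

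Call $i$ \emph{near} if $d_1(X_i,Z)\le R$, and \emph{far} otherwise. At most a fraction $\eta$ of the indices are far. Put $\mu_i=X_i^\sharp-y^\sharp$, so that $\|\mu_i\|_{\TV}\le3K$. For near $i$ we construct a $1$-Lipschitz function $\psi_i$ with
\[\langle\mu_i,\psi_i\rangle=\|\mu_i\|,\qquad|\psi_i|\le10KR.\]
Take an odd $1$-Lipschitz function $f$ attaining the norm. Let $B\subset\R$ be the union of the intervals of radius $R$ about $0$ and about $\pm f(z)$ for $z\in Z$. Set $\psi_i(x)=\int_0^{f(x)}1_B$, which obeys the stated bound. In an optimal matching from $Z$ to $X_i$ or to any $m_I'$, every pair has length at most $R$ and has an end in $Z\cup\Delta$. So $\psi_i$ and $f$ have the same increment across every such pair, and $\langle\mu_i,\psi_i\rangle=\langle\mu_i,f\rangle$. For far $i$ put $\psi_i=0$.

Apply Lemma \ref{lem:balance} to $\varphi_l=\psi_{I_l}$, with $r_0=v/K$ and $k=\lceil\log_2(40K^2/\eta^2)\rceil$. Write $\bar\psi=\frac1N\sum_i\psi_i$ and $\lambda=y^\sharp-(m_I')^\sharp$. Then
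\[\E\lambda=0,\qquad\E\|\lambda\|\le4v,\qquad\|\lambda\|\le2R.\]
If $I_l$ is near, testing against $\varphi_l'$ gives
\[(1+40\eta)\,d_1(X_{I_l},m_I')\ge\|\mu_{I_l}\|+\langle\lambda,\varphi_l'\rangle-|\langle\mu_{I_l},\varphi_l'-\varphi_l\rangle|.\]
If $I_l$ is far, the triangle inequality gives $d_1(X_{I_l},m_I')\ge\|\mu_{I_l}\|+\langle\lambda,\varphi_l'\rangle-3\|\lambda\|$. Let $\alpha$ be the fraction of far draws. Averaging over $l$,
\[(1+40\eta)F_I(m_I')\ge F_I(y)+\langle\lambda,\bar\psi\rangle-(41\eta+3\alpha)\|\lambda\|-\frac1s\sum_l|\langle\mu_{I_l},\varphi_l'-\varphi_l\rangle|.\]

Now take expectations. The left side becomes at most $(1+40\eta)v$, and $\E F_I(y)=F_N(y)$. The term $\langle\lambda,\bar\psi\rangle$ has mean zero because $\bar\psi$ is not random. Next,
\[\E(\alpha\|\lambda\|)\le4\eta v+2R\,\E|\alpha-\E\alpha|\le4\eta v+2R/\sqrt s\le C\eta v.\]
Finally, condition on $I_l$ and use Lemma \ref{lem:small} with $r=2\eta r_0$, together with the last claim of Lemma \ref{lem:balance}. This gives
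\[\E|\langle\mu_{I_l},\varphi_l'-\varphi_l\rangle|\le6\eta v+3\eta F_N(y)\le15\eta v.\]
Hence $F_N(y)\le(1+C\eta)v$.
\end{proof}

\begin{theorem}\label{thm:average}
There is an absolute constant $C$ with the following property. Let $\eps\in(0,1)$, let $X_1,\dots,X_N$ be drawn independently from any population in $\D_K$, and suppose that $s$ and $N$ are odd with
\[s\ge\exp(C\eps^{-2})+C\eps^{-2}\log\log K,\qquad N\ge8s/\eps.\]
Then the averaged median satisfies $\E F(\bar m)\le(1+\eps)F^*$.
\end{theorem}

\begin{proof}
Since $\E\min F_N\le F^*$, Proposition \ref{prop:emp} gives $\E F_N(\bar m)\le(1+\eps/2)F^*$. Let $\bar m^{(i)}$ be the averaged median after $X_i$ is replaced by an independent copy. Then $\E F(\bar m)=\E\,d_1(X_i,\bar m^{(i)})$, and so
\[\E F(\bar m)-\E F_N(\bar m)\le\frac1N\sum_i\E\,d_1(\bar m,\bar m^{(i)}).\]
The replacement affects $m_I$ only if $i$ occurs in $I$, which has probability at most $s/N$. For fixed $I$ and any diagram $Y$, Lemma \ref{lem:basic} gives $\E\,d_1(m_I,Y)\le2F(Y)$. So the expected distance between the two versions of $m_I$ is at most $4F^*$. By convexity of the norm, $\E\,d_1(\bar m,\bar m^{(i)})\le4F^*s/N\le\eps F^*/2$.
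\end{proof}

\section{Comparing $d_1$ and the bottleneck distance}

Turner chose $d_1$ because it treats births and deaths separately and makes the median of a selection easy to compute. There is also a statistical reason to prefer it to the bottleneck distance $d_\infty$, which takes the largest $\ell^\infty$ length in a matching in place of the total $\ell^1$ length.

\begin{proposition}
Let $N\le K/10$, and let $\hat Y$ be any diagram-valued estimator based on $N$ independent observations. There is a population in $\D_K$ for which
\[\E\,d_\infty(X,\hat Y)\ge\tfrac9{10}\qquad\text{and}\qquad\inf_Y\E\,d_\infty(X,Y)\le\tfrac12,\]
where $X$ is a new draw from the population.
\end{proposition}

\begin{proof}
We use birth and death coordinates. Start from the diagram with points $(10j,10j+10)$ for $1\le j\le K$. Let $X_j^{\pm}$ be obtained by moving the $j$th death time by $\pm1$, so that $d_\infty(X_j^+,X_j^-)=2$. For $\theta\in\{-1,1\}^K$, consider the uniform population on the diagrams $X_j^{\theta_j}$. Moving the $j$th death time by $\theta_j/2$ for every $j$ gives a diagram within $1/2$ of all its members.

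Now choose $\theta$ uniformly. With probability at least $9/10$, the index $j$ of the new draw does not occur in the sample. In that case $\theta_j$ is independent of $\hat Y$, and the conditional expected distance is at least $\frac12d_\infty(X_j^+,X_j^-)=1$. So the lower bound holds for some $\theta$.
\end{proof}

\section{Discussion and further directions}

We have not removed the dependence on $K$, and we have no lower bound for $d_1$ that grows with $K$. A version of Proposition \ref{prop:rad} without $K$ would prevent the transport norm of the plane from containing every finite dimensional normed space almost isometrically. It is therefore tied to Bourgain's question about the cotype of this norm; see \cite{ann}, and \cite{laakso} for a class of series-parallel graphs.

Our constants depend badly on $\eps$. The results describe how the sample size grows with the size of the diagrams, and are not numerical recommendations. It would be useful to obtain polynomial dependence on $1/\eps$ together with sublinear dependence on $K$.

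There is also a gap between the two theorems. The averaged median needs fewer observations, but its multiplicities are fractional. It is the intensity of a random diagram, in the spirit of the probabilistic means of \cite{munch} and the probabilistic median suggested in \cite{turner}. We do not know whether $O(\log\log K)$ observations suffice for an estimator with integer multiplicities.

\appendix
\section{Quoted results}

\begin{theorem}[Nesterov \cite{nesterov}; see also \cite{bt}]\label{thm:nesterov}
There are numbers $\beta_t\in[0,1]$ with the following property. Let $G$ be a concave function on a Euclidean space, with $L$-Lipschitz gradient and a maximizer $p^*$. Put $p^0=p^{-1}=0$, $q^t=p^t+\beta_t(p^t-p^{t-1})$ and $p^{t+1}=q^t+L^{-1}\nabla G(q^t)$. Then $G(p^T)\ge G(p^*)-2L\|p^*\|^2/T^2$ for all $T\ge1$.
\end{theorem}

\begin{theorem}[Maurer \cite{maurer}]\label{thm:maurer}
Let $h_{ai}\in\R^M$, where $a$ ranges over a finite set, and let $\phi_i:\R^M\to\R$ be $L$-Lipschitz for the Euclidean norm. For independent uniform signs $\xi_i$ and $\xi_{iz}$,
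\[\E\max_a\sum_i\xi_i\phi_i(h_{ai})\le\sqrt2\,L\;\E\max_a\sum_i\sum_{z=1}^M\xi_{iz}h_{ai,z}.\]
\end{theorem}

\begin{theorem}[Schild, Rao and Srivastava \cite{srs}]\label{thm:srs}
Consider a graph with $n\ge2$ vertices, oriented edges $e=(e^-,e^+)$ and positive conductances $c_e$. Let $\Pi$ be the orthogonal projection onto the space of vectors $\big(\sqrt{c_e}\,(\varphi(e^+)-\varphi(e^-))\big)_e$, where $\varphi$ ranges over functions on the vertices. Then the matrix $(|\Pi_{ef}|)$ has operator norm at most $C\log^2n$.
\end{theorem}

Parallel edges are allowed in Theorem \ref{thm:srs}, since merging them and adding their conductances does not change this norm.

\end{document}
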